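# A list of n+1 candidates for bound constrained optimization with unknown noise level and curvature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

A $C^2$ function is to be minimized over an $n$-dimensional box from values with errors of size at most $\Delta$. Neither $\Delta$ nor the curvature bound $\gamma$ is known. The grid algorithm of Elster and Neumaier visits a point whose reduced gradient is $O(\sqrt{\gamma\Delta}+\Delta)$, but does not say which point it is. We ask for the shortest list that is sure to contain such a point. Its length is $n+1$.

We give a grid algorithm which uses at most $4n\delta^{-2}$ values and returns $n+1$ points, one of which has a reduced gradient of order $n(\sqrt{\gamma\Delta}+\Delta+\gamma\delta)$. With at most $n$ points, no method makes the reduced gradient tend to zero with $\Delta$ for all convex analytic functions, however many values it uses. If $\sqrt{\Delta/\gamma}$ is known to lie in $[\delta,1]$, a list of $L\le n$ points loses a factor of exact order $\delta^{-1/(2L)}$ for fixed $n$. For deterministic methods with unlimited evaluations, we also determine the shortest list that gives convergence on an arbitrary compact convex feasible set.

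**KEY WORDS:** bound constrained optimization, noisy functions, unknown noise level, limit accuracy, active set identification, grid algorithm.

**MSC Classification:** 90C30, 90C56, 90C60

## 1 Introduction

Let $f$ be twice continuously differentiable, with gradient $g$. The problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=[0,1]^n \tag{1}$$

is to be solved from the values of a function $F$, the *data*. Other boxes reduce to this one by scaling. We call $(f,\gamma,\Delta)$ an *explanation* of $F$ if

$$|F(x)-f(x)|\le\Delta,\qquad \sum_{i,j}|f''_{ij}(x)|\le\gamma\qquad\text{for all }x\in\Omega. \tag{2}$$

Nothing else is assumed about the noise. Stationarity is measured by the reduced gradient,

$$g^{red}_\nu(x)=\begin{cases}\min(g_\nu(x),0)&\text{if }x_\nu=0,\\ \max(g_\nu(x),0)&\text{if }x_\nu=1,\\ g_\nu(x)&\text{otherwise.}\end{cases} \tag{3}$$

This is the setting of Elster & Neumaier [6], who build on Glad & Goldstein [8]. Their algorithm needs neither $\gamma$ nor $\Delta$. They prove that, among the best points of its successively refined grids, at least one has $\|g^{red}\|_1=O(\sqrt{\gamma\Delta}+\Delta)$. The grid on which this happens depends on $\sqrt{\Delta/\gamma}$. A user who does not know this number is left with the whole sequence, which grows with each refinement.

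We ask how many points must be kept. A *method with $L$ candidates* is any rule which assigns to the data $F$ a list of at most $L$ points of $\Omega$. It is deterministic unless stated otherwise, and it is not told $\gamma$ or $\Delta$. Its *error* for $f$ is the least value of $\|g^{red}\|_1$ on the list. The same data have many explanations, and one list must serve them all. One might expect to need a single point, or one for each grid, or one for each of the $3^n$ faces of the box. The correct number is $n+1$.

Section 2 describes a grid algorithm with $n+1$ candidates. In Section 3 we show that one of them attains the accuracy of [6], up to a term due to the finest grid spacing (Theorem 1). Under strict complementarity and for small noise and spacing, this candidate also has the correct active bounds.

Section 4 contains the lower bounds. With $n$ candidates even convergence is lost (Theorem 2). When the range of $\sqrt{\Delta/\gamma}$ is known, the cost of each shorter list is found up to a factor depending on $n$ (Theorem 3). No list of fixed length achieves $o(\sqrt\Delta)$ for all $C^\infty$ functions (Theorem 4), although a single point does if $\Delta$ is known. Section 5 replaces the box by any compact convex set and determines the number of candidates needed for convergence (Theorem 5).

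We know of no earlier bound on the number of candidates that is independent of the accuracy. Khanh, Mordukhovich & Tran [13] reach a nearly stationary iterate without knowing the noise level, for problems without bounds. Estimates of the noise level, as in Moré & Wild [14], rest on a statistical model which (2) does not provide.

Identifying active bounds by a distance threshold is classical; see Bertsekas [2] and Facchinei, Fischer & Kanzow [7]. Curtis, Robinson & Zebiane [3] extend identification to noisy data. They assume that the errors in the *gradients* are small, and then one answer suffices. Under (2) only the values are accurate. They also note, by comparing two indistinguishable instances, that no rule is correct for all instances at a fixed noise level.

Our lower bounds are related to Bakushinskii's theorem [1] that ill-posed problems cannot be regularized without the noise level. The device of nested perturbations comes from computable analysis. Ziegler [15] uses it to count the discrete advice needed for problems such as matrix rank. The filtration in Section 5 is Hertling's level of discontinuity [10] (see also [15], Section 1.3), adapted to the normal cone.

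## 2 The algorithm

The only input is an integer $K\ge2$. We put

$$h_k=4^{-k}\quad(k=0,\dots,K),\qquad \delta=h_K.$$

Phase I selects a vertex, Phase II descends on all grids in turn, and Phase III forms the list. All evaluation points are feasible and lie on the grid of spacing $\delta$. A point visited again keeps its stored value.

A *sweep with step $h$* treats the components $\nu=1,\dots,n$ in order. If $w$ is the current point and $e^\nu$ the $\nu$-th unit vector, it evaluates $F$ at the projections of $w\pm he^\nu$ to $\Omega$. It moves to the better of the two if this lowers $F$.

**Phase I (starting phase):**

STEP 1. Evaluate $F$ at any vertex.

STEP 2. Perform one sweep with step 1, and call the resulting vertex $v$.

This is a simplified form of the starting phase of [6]. Here it serves to bound the remaining decrease of $F$ independently of the size of the gradient.

**Phase II (descent phase):**

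A *cycle of level $k$* consists of one sweep with step $h_k$, followed, if $k<K$, by two cycles of level $k+1$. Its *gain* is the decrease of $F$ from its beginning to its end.

STEP 1. Starting from $v$, perform $8^K$ consecutive cycles of level 0.

The schedule is the W-cycle of multigrid methods [9]. In contrast to [6], the coarse grids are revisited. The aim is one point that is nearly optimal on all grids at once, an approximate form of the minimum at all scales of implicit filtering [12].

**Phase III (selection phase):**

STEP 1. Let $C_0$ be a cycle of level 0 with least gain. For $k=0,\dots,K-1$, let $C_{k+1}$ be one with least gain among the two cycles of level $k+1$ inside $C_k$.

STEP 2. Let $x$ be the current point at the end of $C_K$.

STEP 3. Order the components of $x$ by increasing distance from the nearest bound. For $j=0,\dots,n$, obtain $y^j$ from $x$ by rounding the first $j$ components to a nearest bound.

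STEP 4. Return $y^0,\dots,y^n$.

Phase I uses $n+1$ values. A cycle of level 0 contains $2^{K+1}-1$ sweeps. The total number of evaluations is therefore at most

$$n+1+2n(2^{K+1}-1)8^K\le 4n\,16^K=4n\delta^{-2}. \tag{4}$$

## 3 Convergence analysis

Throughout this section, $(f,\gamma,\Delta)$ is an arbitrary explanation of $F$. By (2), for $y,z\in\Omega$,

$$\|g(y)-g(z)\|_1\le\gamma\|y-z\|_\infty,\qquad |f(y)-f(z)-g(z)^t(y-z)|\le\frac\gamma2\|y-z\|_\infty^2. \tag{5}$$

**Proposition 1:** The vertex found in Phase I satisfies $F(v)-\inf_\Omega F\le n(\gamma+4\Delta)$.

**Proof:** Let $s^\nu=\pm e^\nu$ point from $v$ into $\Omega$. Just after component $\nu$ has been treated, the current vertex $w$ satisfies $w_\nu=v_\nu$ and $F(w+s^\nu)\ge F(w)$. Hence $f(w+s^\nu)-f(w)\ge-2\Delta$. The mean value theorem gives $g(\xi)^ts^\nu\ge-2\Delta$ at some $\xi\in\Omega$, and (5) then gives

$$g(z)^ts^\nu\ge-\gamma-2\Delta\quad\text{for all }z\in\Omega.$$

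Every $y\in\Omega$ has the form $v+\sum_\nu\lambda_\nu s^\nu$ with $0\le\lambda_\nu\le1$. Thus $f(v)-f(y)\le n(\gamma+2\Delta)$. Passing to $F$ adds at most $2\Delta$. □

**Proposition 2:** For $k=0,\dots,K$, the gain of $C_k$ is at most $n(\gamma+4\Delta)\delta h_k$. Every point $w$ that is current during $C_k$ satisfies $\|w-x\|_\infty\le2h_k$.

**Proof:** Put $R=n(\gamma+4\Delta)$. All gains are nonnegative, and by Proposition 1 those of level 0 add up to at most $R$. By construction, the gain of $C_k$ is therefore at most

$$R\,8^{-K}2^{-k}\le R\,4^{-K}4^{-k}=R\delta h_k.$$

The cycle $C_k$ contains $2^i$ sweeps with step $4^{-i}h_k$, for $i=0,\dots,K-k$. During $C_k$, each component thus travels a total distance of at most $\sum_i2^{-i}h_k\le2h_k$. Since $C_K$ is part of $C_k$, the point $x$ is current at some time during $C_k$. □

**Proposition 3:** Let $2\le k\le K$ and $h=h_k$. Let $y$ be obtained from $x$ by rounding all components whose distance from a bound is less than $3h$. Then $y$ is one of the candidates, and

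$$\|g^{red}(y)\|_1\le n\Big(\frac{2\Delta}h+\frac{11}2\gamma h+(\gamma+4\Delta)\delta\Big). \tag{6}$$

**Proof:** The rounded components form an initial segment of the order in Phase III, so $y$ is a candidate.

Consider the first sweep of $C_k$. Let $w$ be the current point when it reaches component $\nu$, and let $d_\nu\ge0$ be the decrease of $F$ obtained in this component. Let $s=\pm e^\nu$ be a feasible direction at $y$. We claim that $w+hs\in\Omega$.

If component $\nu$ was not rounded, then $3h\le x_\nu\le1-3h$, and Proposition 2 gives $h\le w_\nu\le1-h$. If it was rounded to 0, then $s=e^\nu$ and $w_\nu+h\le x_\nu+3h<6h<1$. Rounding to 1 is symmetric. This proves the claim.

The sweep has therefore examined $w+hs$, so $F(w+hs)\ge F(w)-d_\nu$. By (2) and (5),

$$-g(w)^ts\le\frac{d_\nu+2\Delta}h+\frac\gamma2h.$$

Since $\|y-w\|_\infty\le5h$, replacing $g(w)$ by $g(y)$ adds at most $5\gamma h$. Now $|g_\nu^{red}(y)|$ is the maximum of 0 and the numbers $-g(y)^ts$ over the feasible directions $s=\pm e^\nu$. Hence

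$$|g^{red}_\nu(y)|\le\frac{d_\nu+2\Delta}h+\frac{11}2\gamma h.$$

We sum over $\nu$ and bound $\sum_\nu d_\nu$ by the gain of $C_k$, using Proposition 2. □

**Theorem 1:** The algorithm uses at most $4n\delta^{-2}$ function values. For every explanation $(f,\gamma,\Delta)$ of the data, one of its $n+1$ candidates satisfies

$$\|g^{red}(y)\|_1\le n\big(10\sqrt{\gamma\Delta}+33\Delta+7\gamma\delta\big). \tag{7}$$

**Proof:** The count is (4). Put $h^*=\sqrt{\Delta/\gamma}$, with $h^*=\infty$ if $\gamma=0$, and let $\varphi(h)=2\Delta/h+\frac{11}2\gamma h$. We choose $h\in\{h_2,\dots,h_K\}$ as follows.

- If $h^*<\delta$, take $h=\delta$. Then $\varphi(h)\le2\sqrt{\gamma\Delta}+\frac{11}2\gamma\delta$.
- If $\delta\le h^*\le\frac14$, we can take $h=\theta h^*$ with $\frac14\le\theta\le1$. Then $\varphi(h)=(2/\theta+\frac{11}2\theta)\sqrt{\gamma\Delta}\le10\sqrt{\gamma\Delta}$.
- If $h^*>\frac14$, take $h=\frac1{16}$. Since $\gamma\le4\sqrt{\gamma\Delta}$, we get $\varphi(h)\le32\Delta+2\sqrt{\gamma\Delta}$.

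Finally $(\gamma+4\Delta)\delta\le\gamma\delta+\Delta$, so (6) implies (7). □

**Corollary.** Suppose that $g_\nu\neq0$ for every active bound at every stationary point of $f$, and let $\rho>0$. If $\Delta$ and $\delta$ are sufficiently small, then one of the candidates lies within $\rho$ of a stationary point and has exactly the same active bounds.

**Proof:** Otherwise there are runs with $\Delta,\delta\to0$ for which the assertion fails. Let $y$ be the candidate from Theorem 1. Then $g^{red}(y)\to0$, and along a subsequence $y\to\bar x$. Since $\|g^{red}\|_1$ is lower semicontinuous, $\bar x$ is stationary.

Bounds inactive at $\bar x$ are eventually inactive at $y$. If a bound on component $\nu$ is active at $\bar x$, then $g_\nu(y)$ stays away from zero. By (3), $g^{red}_\nu(y)\to0$ then forces $y_\nu$ to lie on this bound eventually. This is a contradiction. □

The proof of Theorem 1 also shows that the good candidate is within $3\max(h^*,\delta)$ of $x$. Thus one point suffices to locate a nearly stationary point. The list is needed to decide which bounds are active there.

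## 4 Lower bounds

The methods in this section may use arbitrarily many values of $F$. For numbers $t_\nu\in(0,1)$ and $0\le j\le n$, define

$$f_j(x)=\sum_{\nu=1}^nx_\nu+\sum_{\nu=1}^j2t_\nu e^{-x_\nu/t_\nu}. \tag{8}$$

Each exponential term can be read either as noise or as curvature.

**Proposition 4:** The function $f_j$ is convex and analytic. Its minimizer in $\Omega$ is unique and strictly complementary, and has exactly $j$ nonzero components. Every point at which $\|g^{red}\|_1<1$ for $f_j$ also has exactly $j$ nonzero components.

**Proof:** For $\nu>j$ we have $g_\nu=1$, so $|g_\nu^{red}(x)|<1$ requires $x_\nu=0$. For $\nu\le j$ we have $g_\nu=1-2e^{-x_\nu/t_\nu}$. This equals $-1$ at $x_\nu=0$, so $|g_\nu^{red}(x)|<1$ requires $x_\nu>0$. It is strictly increasing and vanishes at $t_\nu\ln2\in(0,1)$. □

**Theorem 2:** Consider a possibly randomized method with $L\le n$ candidates. There is a function $f$ of the form (8) with the following property. For every $\Delta>0$ there are data with $|F-f|\le\Delta$ such that, with probability at least $1-L/(n+1)$, every candidate has $\|g^{red}\|_1\ge1$ and a set of active bounds different from that of the minimizer. For a deterministic method this happens with certainty.

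**Proof:** Suppose not. By Proposition 4, each function $f_j$ of the form (8) then has a tolerance $\Delta_j>0$ with this property: for all data within $\Delta_j$ of $f_j$, the list contains a point with exactly $j$ nonzero components with probability greater than $L/(n+1)$.

The number $\Delta_j$ depends only on $t_1,\dots,t_j$. We can therefore choose the $t_\nu$ one after another so that

$$2nt_{j+1}\le\min(\Delta_0,\dots,\Delta_j)\qquad(j=0,\dots,n-1).$$

Then $F=f_n$ is within $\Delta_j$ of $f_j$ for every $j=0,\dots,n$. Adding the $n+1$ probabilities shows that the expected number of candidates for $F$ exceeds $L$, which is impossible. For a deterministic method, all probabilities are 0 or 1. □

The probability is sharp, since one may keep $L$ of $n+1$ suitable candidates at random. The proof also applies to a family of methods with a parameter $\delta$, if success is required whenever both $\Delta$ and $\delta$ are small. One simply chooses $\delta$ last. Hence the number $n+1$ cannot be lowered in Theorem 1 or in its Corollary.

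Partial knowledge of the ratio $\Delta/\gamma$ makes shorter lists useful, at a cost. Let $\kappa(L,\delta)$ be the infimum of all $\kappa$ for which some method with $L$ candidates has error at most $\kappa\sqrt{\gamma\Delta}$, for all data and all explanations with

$$\gamma>0,\qquad\delta\le\sqrt{\Delta/\gamma}\le1. \tag{9}$$

**Theorem 3:** Let $\delta=4^{-K}$ with $K\ge2$. If $L\ge n+1$, then $\kappa(L,\delta)\le50n$. If $1\le L\le n$ and $\delta\le2^{-L}$, then

$$\tfrac14\,\delta^{-1/(2L)}\le\kappa(L,\delta)\le39n\,\delta^{-1/(2L)}. \tag{10}$$

**Proof:** Under (9), both $\Delta$ and $\gamma\delta$ are at most $\sqrt{\gamma\Delta}$, so the first assertion follows from (7). For (10), put $q=\delta^{1/L}\le\frac12$ and $t_j=q^{j-1/2}$ for $j=0,\dots,L+1$.

For the lower bound, take $F=f_L$ in (8). For $j=0,\dots,L$, summing geometric series shows that $F$ has the explanation

$$(f_j,\gamma_j,\Delta_j),\qquad\gamma_j=4/t_j,\quad\Delta_j=4t_{j+1}.$$

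Here $\sqrt{\Delta_j/\gamma_j}=q^j$ satisfies (9), and $\sqrt{\gamma_j\Delta_j}=4q^{1/2}$. For at least one of these $L+1$ values of $j$, no candidate has exactly $j$ nonzero components. By Proposition 4, the error for $f_j$ is then at least $1=\frac14q^{-1/2}\sqrt{\gamma_j\Delta_j}$.

For the upper bound, choose for each $j=1,\dots,L$ a step $h\in\{h_2,\dots,h_K\}$ with $t_j/16\le h\le t_j$, and keep the corresponding candidate of Proposition 3. Under (9), some $t_j$ differs from $\sqrt{\Delta/\gamma}$ by a factor of at most $q^{-1/2}$. For this $j$, (6) is at most

$$n\big(32q^{-1/2}+\tfrac{11}2q^{-1/2}+\tfrac54\big)\sqrt{\gamma\Delta}\le39nq^{-1/2}\sqrt{\gamma\Delta}.\qquad\square$$

So each of the first $n$ candidates only improves an exponent, and the next one removes the dependence on $\delta$.

We now show that further candidates do not improve the order $\sqrt\Delta$, even for very smooth functions. For a given method, let $E(f,\Delta)$ be the supremum of its error for $f$ over all data with $|F-f|\le\Delta$.

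**Theorem 4:** There is an absolute constant $c>0$ with the following property. For every $L$ and every method with $L$ candidates, there is a function $f(x)=u(x_1)$, with $u\in C^\infty$ and $\frac12\le u''\le\frac32$, such that

$$\limsup_{\Delta\to0}\ E(f,\Delta)/\sqrt\Delta\ \ge\ c.$$

**Proof:** Fix a $C^\infty$ function $w$ supported in an interval $[-B,B]$, with $w(t)=-t$ for $|t|\le2$ and $|w''|\le\frac12$. For example, take $-t\chi(t/B)$ with a cutoff function $\chi$ and large $B$. Put $W=\max|w|$ and $c=1/(8\sqrt{2W})$. Suppose that the upper limit is less than $c$ for all such $f$.

We construct $u_0,\dots,u_L$ with $\frac12\le u_j''\le\frac32$ and $u_j'(t)=t-a_j$ on an open interval $I_j\subset(0,1)$ containing $a_j$. We start with $u_0(t)=\frac12(t-\frac12)^2$. Given $u_j$, choose $s_j>0$ so small that $a_j\pm Bs_j\in I_j$, that $s_j\le s_{j-1}/4$ if $j>0$, and that

$$E(u_j,\Delta_j)<c\sqrt{\Delta_j}=s_j/8\qquad\text{for }\Delta_j=2Ws_j^2.$$

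Then

$$u_{j+1}(t)=u_j(t)+s_j^2\,w\big((t-a_j)/s_j\big)$$

has the required properties, with $a_{j+1}=a_j+s_j$ and $I_{j+1}=(a_j,a_j+2s_j)$.

Take $F(x)=u_L(x_1)$. Since $|u_L-u_j|\le W\sum_{i\ge j}s_i^2\le\Delta_j$, the list contains for each $j$ a point $y$ whose error for $u_j$ is less than $s_j/8$. This error equals $|u_j'(y_1)|$, also at the bounds, and so is at least $\frac12|y_1-a_j|$. Hence $|y_1-a_j|<s_j/4$. These $L+1$ intervals are disjoint, a contradiction. □

**Remark 1.** Both obstacles disappear when $\Delta>0$ is known. Fix $p\ge2$ and put $M(u)=\max_\nu\max_\Omega|\partial_\nu^pu|$. Among the $u\in C^p(\Omega)$ with $|u-F|\le\Delta$, choose one for which $M(u)$ is within $\Delta$ of the infimum. Return a minimizer $y$ of $u$.

If $f\in C^p$, then $|f-u|\le2\Delta$ and $M(f-u)\le2M(f)+\Delta$. On each coordinate line we apply the Landau–Kolmogorov inequality

$$\|w'\|_\infty\le C_p\big(\|w\|_\infty^{1-1/p}\|w^{(p)}\|_\infty^{1/p}+\|w\|_\infty\big),\qquad w\in C^p[0,1]$$

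([5], Chapter 2). As the reduced gradient of $u$ vanishes at $y$, this gives

$$\|g^{red}(y)\|_1\le\|\nabla(f-u)(y)\|_1\le C_{n,p}\big(M(f)^{1/p}\Delta^{1-1/p}+\Delta\big).$$

Thus one candidate suffices, and for $p\ge3$ its error is $o(\sqrt\Delta)$.

## 5 Other convex feasible sets

Now let $\Omega\subset\mathbb R^n$ be any nonempty compact convex set, with normal cone $N(x)$ at $x$. Let $d(v,x)$ be the distance from $v$ to $N(x)$ in the 1-norm, and put

$$r_f(x)=d(-g(x),x).$$

On a box this equals $\|g^{red}(x)\|_1$, and we use it to define the error in general. The function $d$ is 1-Lipschitz and positively homogeneous in $v$. It is lower semicontinuous in $x$, because $N$ has a closed graph. Hence $r_f$ is lower semicontinuous.

A method is *convergent* if $E(f,\Delta)\to0$ as $\Delta\to0$ for every $f\in C^2$. We again allow unlimited evaluations.

A point $x$ of a closed set $S\subseteq\Omega$ is a *jump point* of $S$ if there are $v\in N(x)$ and $c>0$ such that $x$ is a limit of points $y\in S$ with $d(v,y)>c$. Put $\Omega_0=\Omega$, and let $\Omega_{j+1}$ be the closure of the set of jump points of $\Omega_j$. The *depth* $\ell(\Omega)$ is the number of nonempty sets $\Omega_j$; it may be infinite.

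In the following, *regular* means $C^\infty$ with positive definite Hessian.

**Proposition 5:** Let $u$ be regular, $x\in\Omega$, $v\in\mathbb R^n$, and $u(x)<\min_\Omega u+\eta$. Then there are $\varepsilon>0$ and a regular $\tilde u$ with $\nabla\tilde u(x)=-\varepsilon v$ and $0\le\tilde u-u\le4\eta$ on $\Omega$.

**Proof:** Put

$$q(y)=u(x)+\eta+\varepsilon\big(\|y-x\|_2^2-v^t(y-x)\big),$$

with $\varepsilon>0$ so small that the last term is at most $\eta$ on $\Omega$. Then $q-u\le3\eta$ on $\Omega$. Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=|t|$ for $|t|\ge\eta/2$, and define

$$\tilde u=\tfrac12\big(u+q+\psi(u-q)\big).$$

Then $\max(u,q)\le\tilde u\le\max(u,q)+\eta/4$, which gives the bounds. Since $|\psi'|\le1$ and $\psi''\ge0$, the Hessian of $\tilde u$ is a convex combination of those of $u$ and $q$, plus a positive semidefinite matrix. Finally $q(x)-u(x)=\eta$, so $\tilde u=q$ near $x$. □

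**Theorem 5:** Let $L\ge1$. A convergent method with $L$ candidates exists if and only if $L\ge\ell(\Omega)$. If $L<\ell(\Omega)$, every such method fails to converge for some regular $f$.

**Proof:** Suppose first that $L\ge\ell(\Omega)$. For each nonempty $\Omega_j$, return a *record* $y^j$, that is, a cluster point of a minimizing sequence for $F$ on $\Omega_j$. Then

$$f(y^j)\le\inf_{\Omega_j}F+\Delta\le\min_{\Omega_j}f+2\Delta. \tag{11}$$

Fix $f$, and let $j$ be the largest index for which $\Omega_j$ contains a global minimizer of $f$. Take any sequence of data converging uniformly to $f$, and a subsequence along which $y^j\to\bar x$. By (11), $\bar x\in\Omega_j$ is a global minimizer, so $-g(\bar x)\in N(\bar x)$. By the choice of $j$, $\bar x$ is not a jump point of $\Omega_j$. Hence

$$r_f(y^j)\le d(-g(\bar x),y^j)+\|g(y^j)-g(\bar x)\|_1\to0.$$

This proves convergence.

Now let $L<\ell(\Omega)$, so that $\Omega_L\ne\emptyset$, and suppose that some method with $L$ candidates converges for all regular $f$. For $j=L,L-1,\dots,0$ we construct a regular function $f_j$, a set $G_j$ and a tolerance $\Delta_j$. At the start of step $j$ we have a relatively open set $U_j\subseteq\Omega$ and a number $\eta_j>0$ with

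$$U_j\cap\Omega_j\ne\emptyset,\qquad f_{j+1}<\min_\Omega f_{j+1}+\eta_j\ \text{ on }U_j. \tag{12}$$

Initially we take $f_{L+1}(y)=\|y\|_2^2$, $U_L=\Omega$, and $\eta_L$ large.

If $j>0$, then by (12) the set $U_j$ contains a jump point $x$ of $\Omega_{j-1}$, with associated $v$ and $c$. If $j=0$, take any $x\in U_0$, with $v=0$ and $c=1$. Proposition 5 gives a regular $f_j$ with $|f_j-f_{j+1}|\le4\eta_j$ and $\nabla f_j(x)=-\varepsilon v$.

Since $v\in N(x)$, the point $x$ is the unique minimizer of $f_j$ and the only zero of $r_{f_j}$. By compactness and lower semicontinuity, the sets $\{r_{f_j}<\theta\}$ shrink to $x$ as $\theta\to0$. On such a set,

$$\varepsilon\,d(v,y)\le\theta+\|\nabla f_j(y)-\nabla f_j(x)\|_1.$$

We can therefore fix $\theta>0$ so that $G_j=\{r_{f_j}<\theta\}$ lies in $U_j$ and $d(v,\cdot)\le c$ on $G_j$. By convergence, there is $\Delta_j>0$ such that the list meets $G_j$ for all data within $\Delta_j$ of $f_j$.

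If $j>0$, put $\eta_{j-1}=\min(\Delta_j,\dots,\Delta_L)/(4L)$ and

$$U_{j-1}=\{y\in U_j\mid d(v,y)>c,\ f_j(y)<f_j(x)+\eta_{j-1}\}.$$

This set is relatively open and disjoint from $G_j$. It meets $\Omega_{j-1}$ by the choice of $x$. Thus (12) holds for the next step.

For $i<j$ we have $G_i\subseteq U_i\subseteq U_{j-1}$, so the sets $G_0,\dots,G_L$ are pairwise disjoint. Moreover

$$|f_0-f_j|\le\sum_{i<j}4\eta_i\le\Delta_j.$$

The list for the data $F=f_0$ therefore meets all $L+1$ sets, a contradiction. □

The depth is easy to find in the following cases.

- **Polytopes.** The normal cone is constant on the relative interior of each face and strictly larger on its proper faces. For a polytope of dimension $m$, the set $\Omega_j$ is thus the union of the faces of dimension at most $m-j$, and $\ell=m+1$.
- **Convex bodies with $C^1$ boundary.** Here $\Omega_1$ is the boundary, on which the normal varies continuously. Hence $\ell=2$ in every dimension.
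- **Positive semidefinite $m\times m$ matrices of trace one.** A matrix $V$ is normal at $X$ exactly when the range of $X$ lies in the top eigenspace of $V$. These cones vary continuously at fixed rank. The projector onto the range of $X$ has spectral distance at least $\frac12$ from all normals at matrices of larger rank. Hence $\Omega_j$ consists of the matrices of rank at most $m-j$, and $\ell=m$.
- **Semialgebraic sets.** A semialgebraic set-valued map with closed values is continuous outside a subset of its domain of lower dimension [4]. Thus $\dim\Omega_j$ decreases strictly, and $\ell\le\dim\Omega+1$.
- **Plane convex bodies whose corners are dense in the boundary.** Every corner is a jump point of the boundary, so $\ell=\infty$. No list of fixed length converges.

On the box, the record $y^j$ is the best point with at least $j$ active bounds. These $n+1$ records also adapt to a separate unknown curvature in each variable, with constants independent of $n$.

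**Proposition 6:** Let $\Omega=[0,1]^n$, $|F-f|\le\Delta$, and $|f''_{\nu\nu}|\le\gamma_\nu$ with $\gamma_\nu>0$. Then one of the $n+1$ records satisfies

$$|g_\nu^{red}(y)|\le\max\big(\sqrt{10\gamma_\nu\Delta},\,10\Delta\big)\qquad\text{for all }\nu.$$

**Proof:** Put $m_j=\inf_{\Omega_j}F$. Choose $j$ to minimize $m_j-3\Delta j$, and let $y=y^j$. By (11), every $z\in\Omega_k$ satisfies

$$f(z)\ge m_k-\Delta\ge f(y)+3\Delta(k-j)-2\Delta. \tag{13}$$

Let $a=|g_\nu^{red}(y)|>0$. Move downhill from $y$ along component $\nu$ by the largest feasible distance $t\le a/\gamma_\nu$, reaching a point $z$. Then $f(y)-f(z)\ge at/2>0$. At most one active bound is lost, so (13) gives $at/2\le5\Delta$.

If $t=a/\gamma_\nu$, we obtain $a\le\sqrt{10\gamma_\nu\Delta}$. Otherwise the move ends at a bound. If it also started at a bound, then $t=1$ and $a\le10\Delta$. If not, then $z\in\Omega_{j+1}$, and (13) contradicts $f(z)<f(y)$. □

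## 6 Conclusions

A method which knows neither the noise level nor the curvature can reach the limit accuracy of [6] on a box with a list of $n+1$ points. A shorter list does not even converge for all convex analytic functions. A longer list of fixed length does not improve the order $\sqrt\Delta$. On a general compact convex set, the length needed for convergence is the depth of the discontinuities of the normal cone.

The algorithm was designed for its worst case guarantee and has not been tested numerically. We do not claim that the count $4n\delta^{-2}$ is optimal. With exact values and known curvature, $O(\delta^{-1/2})$ evaluations suffice for $n=2$ [11]. It remains open whether a list of three points can be found as cheaply when both parameters are unknown.
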